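# The number of admixture events needed to fit the covariance structure of SNP allele frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of SNP allele frequencies in $m$ populations is summarised by the statistic $\widehat W$, which is equivalent to the $F_2$-statistics, or by the statistic $\widehat V$ of van Waaij, Li and Wiuf, which also records the root. We ask how many admixture events a graph needs in order to fit these statistics exactly. Counting parameters suggests about $m^2/4$. We show that the answer for $\widehat W$ is $\binom{m-1}{2}$: this many events suffice for all non-degenerate data, and they are necessary on an open set. Although $\widehat V$ has $m-1$ more free entries, the answer for $\widehat V$ is exactly $\binom{m-1}{2}+2$, for every $m\ge 3$.

In addition, we compare the least square fits of the two statistics. With $m-1$ extra events, $\widehat V$ can always be fitted as well as $\widehat W$, and the number $m-1$ is optimal.

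## 1 Introduction

An admixture graph is usually inferred by adding admixture events to a tree until the graph accounts for the observed covariances of allele frequencies (Patterson et al., 2012; Pickrell and Pritchard, 2012; Maier et al., 2023). In this article we determine how many events this can take, and how the answer depends on the statistic being fitted.

Let $X^1,\dots,X^n\in\mathbb R^m$ be the allele frequencies of $n$ SNPs in $m$ populations. The entries of $X^l$ share an unknown mean, and $\Sigma$ denotes the covariance matrix averaged over SNPs. With $\hat\mu_l$ the average entry of $X^l$, put

$$\widehat W=\frac1n\sum_{l=1}^n (X^l-\hat\mu_le)(X^l-\hat\mu_le)^t,\qquad \widehat V=\frac1n\sum_{l=1}^n\big(X^l(X^l)^t-\hat\mu_l^2E\big).$$

The first statistic is due to Pickrell and Pritchard (2012) and the second to van Waaij, Li and Wiuf (2022). The latter authors prove a hierarchy for trees. The expectation $W$ of $\widehat W$ determines the unrooted tree. The expectation $V$ of $\widehat V$ determines the root as well. The matrix $\Sigma$ also determines the *root tip*, that is, the length of the edge above the root. For general data the extra information has to be explained by the graph, and it is natural to ask what it costs in admixture events.

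The available guide is a parameter count (see Lipson, 2020). A graph with $k$ events has $2m+2k-3$ parameters that affect $W$, and $W$ has $\binom m2$ free entries. This points to $k\approx(m-2)(m-3)/4$. For $V$ there are $m-1$ more entries and one more parameter, which points to $k\approx(m-1)(m-2)/4$. Other theory concerns the algebra of $F$-statistics (Soraggi and Wiuf, 2019), networks whose distances look like those of a tree (Francis and Steel, 2015), and the identifiability of a given network (Xu and Ané, 2023). We know of no earlier determination of the number of events that data can require.

We show that the count is misleading in two ways. First, it is too small by a factor of two: $W$ can require $\binom{m-1}2$ events, and never more (Theorem 2). Second, the root raises this maximum by exactly two, however many populations there are (Theorem 4). For an individual data set the root can cost $m-1$ events (Theorems 6 and 7), and the root tip can cost a number of order $m^2$ (Section 6).

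The upper bounds come from constructions. The lower bounds let a covariance matrix degenerate so that its eigenspaces tend to a flag of subspaces, as in the classical theory of complete quadrics. Edge lengths cannot move this flag, so the admixture proportions must account for all of it. We count them by transcendence degree, a method from algebraic complexity theory (Bürgisser et al., 1997, Chapter 5). A similar factor of two separates the smallest and largest typical ranks of real binary forms (Blekherman, 2015).

**Notation.** Vectors are columns, and $A^t$ is the transpose of $A$. We write $e_1,\dots,e_m$ for the unit vectors, $e$ for their sum, $E=ee^t$ and $P=I-E/m$. The symmetric $m\times m$ matrices form the space $\mathbb S_m$, with Frobenius norm $\|\cdot\|_F$. The set $\{1,\dots,j\}$ is written $[j]$.

## 2 Admixture graphs and their covariance matrices

Define operators on $\mathbb S_m$ by

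$$\mathcal W(A)=PAP,\qquad \mathcal V(A)=A-\tfrac1{m^2}EAE,\qquad \mathcal D(A)_{ij}=A_{ii}+A_{jj}-2A_{ij}.$$

We use the following facts from van Waaij, Li and Wiuf (2022).

- $\mathcal W$ and $\mathcal V$ are orthogonal projections, with kernels $K=\{ev^t+ve^t: v\in\mathbb R^m\}$ and $\mathbb RE$, and $\mathcal W\circ\mathcal V=\mathcal V\circ\mathcal W=\mathcal W$.
- $\mathcal D$ also has kernel $K$, so fitting $W$ exactly is the same as fitting the $F_2$-matrix $\mathcal D(\Sigma)$ exactly.
- $W=\mathcal W(\Sigma)$, $V=\mathcal V(\Sigma)$ and $\widehat W=\mathcal W(\widehat V)$.

Two matrices have the same image under $\mathcal W$ if and only if their quadratic forms agree on $e^\perp$. We call $A$ *regular* if its form is positive definite on $e^\perp$. Both $\widehat W$ and $\widehat V$ are regular as soon as the vectors $X^l-\hat\mu_le$ span $e^\perp$. Open sets and closures are taken in $\mathcal W(\mathbb S_m)$, $\mathcal V(\mathbb S_m)$ or $\mathbb S_m$, as appropriate.

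An *admixture graph* $G$ is a finite directed acyclic graph with one root and $m$ labelled leaves. Parallel edges are allowed. Each edge $f$ has a length $\ell_f\ge0$ and a weight $\alpha_f>0$, and the weights of the edges entering a non-root node sum to one. The root carries a constant, and every other node $h$ carries

$$X_h=\sum_{f=(g,h)}\alpha_f(X_g+C_f),$$

where the $C_f$ are uncorrelated, with mean zero and variance $\ell_f$. A node with $d\geq1$ incoming edges counts as $d-1$ *admixture events*. The total number of events is therefore $\#\text{edges}-\#\text{nodes}+1$.

Let $a_g\in\mathbb R^m$ list the proportions of ancestry that the leaves derive from the node $g$. Then $a_g=e_i$ at leaf $i$, and $a_g=e$ at the root. For non-leaf nodes $g$, and for the covariance matrix $\Sigma_G$ of the leaves, we have

$$a_g=\sum_{f=(g,h)}\alpha_fa_h,\qquad \Sigma_G=\sum_{f=(g,h)}\ell_f\alpha_f^2\,a_ha_h^t. \tag{1}$$

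Let $\mathcal A_k=\mathcal A_k(m)$ be the set of matrices $\Sigma_G$ for which $G$ has at most $k$ events. After suppressing nodes with one incoming and one outgoing edge, only finitely many graphs remain. Hence $\mathcal A_k$ is semi-algebraic.

**Lemma 1.** *Let $\Sigma\in\mathcal A_k(m)$.*

1. *If $\lambda\ge0$ and $\Delta$ is a non-negative diagonal matrix, then $\lambda\Sigma$, $\Sigma+\lambda E$ and $\Sigma+\Delta$ belong to $\mathcal A_k(m)$.*
2. *If $M=I+\alpha e_i(e_j-e_i)^t$ with $i\ne j$ and $0<\alpha<1$, then $M\Sigma M^t\in\mathcal A_{k+1}(m)$.*
3. *If $J:\mathbb R^m\to\mathbb R^{m+1}$ repeats one coordinate, then $J\Sigma J^t\in\mathcal A_k(m+1)$.*

*Proof.* For the first part, rescale the lengths, add an edge above the root, or add edges below the leaves. For the second, replace $X_i$ by $(1-\alpha)X_i+\alpha X_j$. For the third, give a leaf two children. ∎

## 3 Fitting the unrooted statistic

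**Theorem 2.** *Let $m\ge3$ and $k=\binom{m-1}2$.*

1. *Every regular $W\in\mathcal W(\mathbb S_m)$ belongs to $\mathcal W(\mathcal A_k)$.*
2. *Some regular $W$ lies outside the closure of $\mathcal W(\mathcal A_{k-1})$.*

The proof is deferred to Sections 7.1 and 7.3.

The matrices in the second part form an open set, and by the first part each of them comes from an admixture graph. For such a history, all graphs with fewer events miss $W$ by a fixed positive amount, in any norm. For large $m$ these graphs can have almost twice as many parameters as $W$ has free entries.

On another open set the parameter count is nearly right.

**Theorem 3.** *For $m\ge3$ and $k=\lfloor (m-2)^2/4\rfloor$, the set $\mathcal W(\mathcal A_k)$ has non-empty interior.*

*Proof.* For $m=3$, take star trees. Suppose the claim holds for $m$, and put $p=\lceil m/2\rceil$. By Lemma 1, an open set of matrices $W$ is realised with $k$ events and an edge of length one above each leaf. After shrinking this set, we may assume that the matrix

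$$\big((e_i-e_1)^tW(e_j-e_m)\big)_{1<i\le p<j<m}$$

has rank $m-p-1$, since this holds generically.

For $i\le p$, mark the point at distance $s_i\in(0,1)$ above leaf $i$. Let a new population $0$ be a mixture of these points with weights $\alpha_i>0$, followed by an edge of length $\ell>0$. This takes $p-1$ events. With $\alpha_j=s_j=0$ for $j>p$, the new $F_2$-statistics are

$$D_{0j}=\operatorname{var}(X_0)+\Sigma_{jj}-2(\Sigma\alpha)_j+2\alpha_js_j,\qquad j\in[m].$$

The derivatives in $\ell$ and the $s_i$ span the same space as $e,e_1,\dots,e_p$. By the rank condition, the derivatives in $\alpha$ span the rest of $\mathbb R^m$. Thus, for each $W$ in an open set, the new distances fill an open set.

By Fubini's theorem, $\mathcal W(\mathcal A_{k+p-1}(m+1))$ has positive measure. Being semi-algebraic, it has non-empty interior. Finally, $k+p-1=\lfloor(m-1)^2/4\rfloor$. ∎

## 4 The cost of the root

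The following is our main result.

**Theorem 4.** *Let $m\ge3$ and $k=\binom{m-1}2+2$.*

1. *Every regular $V\in\mathcal V(\mathbb S_m)$ belongs to $\mathcal V(\mathcal A_k)$.*
2. *Some regular $V$ lies outside the closure of $\mathcal V(\mathcal A_{k-1})$.*

The proof is deferred to Sections 7.2 and 7.4. The idea of the construction is to let the last $m-1$ events draw from different points of one long ancestral lineage. Their proportions help to fit $W$, while their positions on the lineage fit the remaining $m-1$ entries of $V$.

The table compares the two theorems with the parameter counts, rounded up.

| $m$ | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| Parameter count for $W$ | 0 | 1 | 2 | 3 | 14 | 77 |
| Maximum needed for $W$ | 1 | 3 | 6 | 10 | 36 | 171 |
| Parameter count for $V$ | 1 | 2 | 3 | 5 | 18 | 86 |
| Maximum needed for $V$ | 3 | 5 | 8 | 12 | 38 | 173 |

**Example 5.** The case $m=2$ is an exception. Put $\sigma_1=V_{11}-V_{12}$ and $\sigma_2=V_{22}-V_{12}$. Then $V$ is regular if and only if $\sigma_1+\sigma_2>0$, and it comes from a tree if and only if $\sigma_1,\sigma_2\ge0$.

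Suppose $V$ is regular and $\sigma_1<0$. Put $\alpha=-\sigma_1/\sigma_2\in(0,1)$. Place population 2 at distance $\sigma_2/(1-\alpha)$ from the root. Let population 1 be a mixture of population 2 and the root, with weights $\alpha$ and $1-\alpha$. This graph realises $V$, so the maximum for $m=2$ is one event.

Theorems 2 and 4 concern the worst case. The matrices in the lower bounds have widely separated eigenvalues, and we make no claim about how often real data need the maximum. Since $\mathcal A_k$ is a cone, such matrices do occur at arbitrarily small amounts of drift.

## 5 Least square estimation

Van Waaij, Li and Wiuf (2022) ask when the least square estimates from $\widehat W$ and $\widehat V$ are compatible, and give a criterion for linear hypotheses. We consider the non-linear hypothesis that there are at most $k$ events. The residuals are

$$R_W(k)=\inf_{\Sigma\in\mathcal A_k}\|\widehat W-\mathcal W(\Sigma)\|_F,\qquad R_V(k)=\inf_{\Sigma\in\mathcal A_k}\|\widehat V-\mathcal V(\Sigma)\|_F.$$

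**Theorem 6.** *For all data and all $k\ge0$,*

$$R_V(k+m-1)\le R_W(k)\le R_V(k).$$

*Proof.* The second inequality holds because $\mathcal W$ is an orthogonal projection and $\mathcal W\circ\mathcal V=\mathcal W$.

For the first, let $\Gamma\in\mathcal A_k$. The difference between $\widehat V-\mathcal V(\Gamma)$ and $\widehat W-\mathcal W(\Gamma)$ lies in $K\cap\mathcal V(\mathbb S_m)$. Hence

$$\widehat V-\mathcal V(\Gamma-eu^t-ue^t)=\widehat W-\mathcal W(\Gamma)$$

for some $u\in\mathbb R^m$. Adding a multiple of $e$ to $u$, we may assume $\min_iu_i=0$.

Hang a graph for $\Gamma$ below a new root, by an edge of length $1/\delta$. Mix each leaf $i$ with the new root, giving the latter weight $\delta u_i$. For small $\delta>0$ this is an admixture graph with at most $m-1$ new events. Its covariances are

$$(1-\delta u_i)(1-\delta u_j)(\delta^{-1}+\Gamma_{ij})=\delta^{-1}+\Gamma_{ij}-u_i-u_j+O(\delta).$$

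The operator $\mathcal V$ removes the constant $\delta^{-1}$. Now let $\delta\to0$. ∎

The number $m-1$ cannot be lowered.

**Theorem 7.** *Let $m\ge2$. For every $W\in\mathcal W(\mathbb S_m)$ there is a $V\in\mathcal V(\mathbb S_m)$ with $\mathcal W(V)=W$ that lies outside the closure of $\mathcal V(\mathcal A_{m-2})$.*

The proof is in Section 7.5. Take $W$ to be regular and to come from a tree. Then $V$ is regular, so it comes from an admixture graph. All $F_2$-, $F_3$- and $F_4$-statistics of this graph are exactly those of a tree, yet $V$ shows that at least $m-1$ admixture events took place.

## 6 The cost of the root tip

The statistic $\widehat S$ of van Waaij, Li and Wiuf (2022) estimates a full covariance matrix, root tip included. This adds one number to $V$. For $m\geq 6$, that number costs more in the worst case than the $m-1$ numbers that separate $V$ from $W$.

**Theorem 8.** *For $m\ge2$ there is an admixture graph whose covariance matrix lies outside the closure of $\mathcal A_k$ for every $k<\binom m2$.*

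The proof is in Section 7.6. We have not determined the exact maximum for $\Sigma$. For a single matrix, the gap between $\Sigma$ and $V$ can be quadratic.

**Example 9.** Split $m=2p$ populations into two halves $H_1,H_2$, and put

$$\Sigma=I+\sum_{i\in H_1,\,j\in H_2}(e_i+e_j)(e_i+e_j)^t.$$

This is the covariance matrix of an admixture graph, by the construction in Section 7.6. If $\Sigma\in\mathcal A_k$, then Lemma 11 writes $\Sigma$ as a sum of at most $k+2m-1$ terms $vv^t$ with $v\ge0$. The zeros of $\Sigma$ allow each $v$ at most one non-zero entry in each half. So at least $p^2$ terms are needed, and $k\ge m^2/4-2m+1$. This is the familiar argument for completely positive matrices with a triangle-free pattern (Drew et al., 1994).

In contrast, $\Sigma+E$ needs at most $2m-2$ events. Start from a star tree with edges of length $4p$, and form the average of each half. Mix each leaf equally with the average of the opposite half, and then add an edge of length one. Hence $\mathcal V(\Sigma)\in\mathcal V(\mathcal A_{2m-2})$.

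## 7 Proofs

The proofs use Lemmas 10–13, which are stated and proved in Section 8.

### 7.1 Proof of Theorem 2, part 1

We prove a stronger statement by induction on $m\ge1$.

> (∗) For each regular $W_0\in\mathcal W(\mathbb S_m)$ there is a continuous map $\sigma$, from a neighbourhood of $W_0$ to $\mathcal A_{\binom{m-1}2}(m)$, such that $\mathcal W(\sigma(W))=W$.

For $m=1$, take $\sigma=0$. Now let $m\ge2$. We undo the history backwards in time, until two populations coincide.

*Undoing drift.* For regular $A$, let $c=c(A)$ be the unique vector in $e^\perp$ with $PAc=Pe_m$. Then $x^tAc=x_m$ for all $x\in e^\perp$, and in particular $c_m=c^tAc>0$. By the Cauchy–Schwarz inequality, the matrix

$$B=A-e_me_m^t/c_m$$

is positive semi-definite on $e^\perp$, with null space $\mathbb Rc$.

For diagonal $\Delta$, the vector $c(W_0-\Delta)$ is a rational function of $\Delta$. As $s\to\infty$, we have $s\,c(W_0+sI)\to Pe_m$. No sum of entries of $Pe_m$ over a non-empty proper subset of $[m]$ is zero. Hence none of the corresponding sums for $c(W_0-\Delta)$ vanishes identically in $\Delta$.

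We can therefore fix a small non-negative $\Delta$ such that $W_0-\Delta$ is regular and all these sums are non-zero. They keep their signs when $W_0$ is replaced by a nearby $W$. Take $A=W-\Delta$.

*Undoing admixture.* Suppose $c$ has at least three non-zero entries. As $e^tc=0$, there are $i,j$ with $c_ic_j<0$. Since $c_i+c_j\neq0$, we may assume $|c_j|<|c_i|$. Put $\alpha=-c_j/c_i\in(0,1)$ and $M=I+\alpha e_i(e_j-e_i)^t$.

The map $M^t$ is a bijection of $e^\perp$. So $M^{-1}B(M^{-1})^t$ is positive semi-definite on $e^\perp$, with null vector

$$M^tc=c+c_j(e_i-e_j).$$

The entries $c_i,c_j$ have been replaced by $c_i+c_j$ and $0$.

The non-zero entries are still sums of the original entries over the blocks of a partition of $[m]$, so the step can be repeated. After $m-2$ steps we have $B=NB^*N^t$. Here $N$ is a product of $m-2$ matrices as in Lemma 1, and $B^*$ has a null vector $e_p-e_q$. The choices made depend only on the signs fixed above. Hence $N$ and $B^*$ are continuous in $W$.

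*Merging.* Let $B^\circ$ and $J$ be obtained from $B^*$ as in Lemma 10. Let $\sigma'$ be the map given by (∗) for $m-1$ populations, near the value of $\mathcal W(B^\circ)$ at $W_0$. Define

$$\sigma(W)=NJ\,\sigma'(\mathcal W(B^\circ))\,J^tN^t+e_me_m^t/c_m+\Delta.$$

By Lemma 10, its quadratic form on $e^\perp$ is that of $B+e_me_m^t/c_m+\Delta=W$. By Lemma 1, it is realised with at most $\binom{m-2}2+m-2=\binom{m-1}2$ events. ∎

### 7.2 Proof of Theorem 4, part 1

Let $V_0$ be regular. Label the populations so that the $(1,2)$ entry of $\mathcal D(V_0)$ is a largest entry. Below, $V$ ranges over a small closed ball $\mathcal B\subset\mathcal V(\mathbb S_m)$ centred at $V_0$.

*A decomposition of $V$.* Put $D=\mathcal D(V)$ and $d=e_2-e_1$, and define $u\in\mathbb R^m$ by

$$u_i=\frac{(e_i-e_1)^tVd}{\sqrt{d^tVd}}=\frac{D_{1i}+D_{12}-D_{2i}}{2\sqrt{D_{12}}}.$$

Then $u_1=0$. For $i\ge2$, the choice of labels gives $u_i>0$ at $V_0$, and hence on $\mathcal B$.

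For $x\in e^\perp$ we have $x^tu=x^tVd/\sqrt{d^tVd}$. By the Cauchy–Schwarz inequality, $V-uu^t$ is positive semi-definite on $e^\perp$, with null space $\mathbb Rd$. Lemmas 1 and 10, together with (∗) for $m-1$ populations, give a matrix $\Gamma\in\mathcal A_{\binom{m-2}2}(m)$ with $\mathcal W(\Gamma)=\mathcal W(V-uu^t)$, depending continuously on $V$.

Thus $V-uu^t-\Gamma\in K$. So there is a vector $b$ with $b_1=0$, continuous in $V$, such that

$$V=\mathcal V(uu^t+eb^t+be^t+\Gamma). \tag{2}$$

Put $\tau_1=0$ and $\tau_i=b_i/u_i$ for $i\ge2$.

*A graph.* Let $\delta>0$ be small, and let the root carry the value zero. Join the root to a node $Z_0$ by two paths, of lengths $\delta^{-2}$ and $3\delta^{-2}$, each entering with weight $\frac12$. For $i\ge2$, let $Z_i$ be the point of the longer path at distance

$$s_i=2\delta^{-2}+2\tau_i/\delta$$

from the root. We use the same symbols for these nodes and their variables. Then

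$$\operatorname{var}(Z_0)=\delta^{-2},\qquad\operatorname{cov}(Z_0,Z_i)=s_i/2,\qquad\operatorname{cov}(Z_i,Z_j)=\min(s_i,s_j),$$

and consequently

$$\operatorname{cov}(Z_0,Z_i-Z_0)=\tau_i/\delta,\qquad \operatorname{cov}(Z_i-Z_0,Z_j-Z_0)=\delta^{-2}-|\tau_i-\tau_j|/\delta.$$

Below $Z_0$, attach a graph for $\Gamma$. Its leaves carry $Z_0+Y_i$, where $Y$ has covariance $\Gamma$ and is uncorrelated with the $Z_j$. Finally, let $X_1=Z_0+Y_1$ and, for $i\ge2$,

$$X_i=(1-\delta u_i)(Z_0+Y_i)+\delta u_iZ_i=Z_0+\delta u_i(Z_i-Z_0)+(1-\delta u_i)Y_i.$$

For small $\delta$, uniformly on $\mathcal B$, we have $0<s_i<3\delta^{-2}$ and $0<\delta u_i<1$. So this is an admixture graph. Its number of events is at most

$$1+\binom{m-2}2+(m-1)=\binom{m-1}2+2,$$

and its covariance matrix $\Sigma_\delta(V)$ has entries

$$\delta^{-2}+b_i+b_j+u_iu_j\big(1-\delta|\tau_i-\tau_j|\big)+(1-\delta u_i)(1-\delta u_j)\Gamma_{ij}.$$

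*An exact fit.* The map $F_\delta(V)=\mathcal V(\Sigma_\delta(V))$ is continuous. By (2), $F_\delta(V)=V+O(\delta)$ uniformly on $\mathcal B$. For small $\delta$, the map $V\mapsto V_0+V-F_\delta(V)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $F_\delta(V)=V_0$. ∎

### 7.3 Proof of Theorem 2, part 2

We first choose coordinates, which are also used in the next two sections. Fix a lower triangular matrix $L$ with unit diagonal, and a vector $\beta^*=(\beta^*_2,\dots,\beta^*_m)^t$. Choose the $\binom m2$ entries of $L$ below the diagonal and the entries of $\beta^*$ to be positive and jointly algebraically independent over $\mathbb Q$.

Put $z=Le_1$ and $T=\operatorname{diag}(z)$. For $\Sigma\in\mathbb S_m$, write

$$L^{-1}T\,\Sigma\,T(L^{-1})^t=\begin{pmatrix}\lambda&\beta^t\\ \beta&\Lambda\end{pmatrix}, \tag{3}$$

where $\beta$ and $\Lambda$ are indexed by $2,\dots,m$. Since $L^{-1}Te=e_1$, the block $\Lambda$ gives linear coordinates for $\mathcal W(\Sigma)$, and the pair $(\beta,\Lambda)$ gives linear coordinates for $\mathcal V(\Sigma)$. The matrix $\Sigma$ is regular if and only if $\Lambda$ is positive definite. For $\nu=1,2,\dots$, put

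$$\Lambda^*_\nu=\operatorname{diag}(\nu^{-2},\dots,\nu^{-m}).$$

We shall consider sequences $\Sigma_\nu\in\mathcal A_k$, with coordinates $\lambda_\nu,\beta_\nu,\Lambda_\nu$. By Lemma 11,

$$T\Sigma_\nu T=\sum_{f=1}^{m+r}w_fv_fv_f^t,\qquad r\le k+m-1, \tag{4}$$

where $w_f\ge0$ and the $v_f$ form a program of length $r$ that ends in a multiple of $z$. We pass to subsequences without further comment. In particular, the length and shape of the program are fixed, while its coefficients and the $w_f$ depend on $\nu$.

Now suppose every regular $W$ lies in the closure of $\mathcal W(\mathcal A_k)$. Then we can choose $\Sigma_\nu\in\mathcal A_k$ with $\Lambda_\nu=\Lambda_\nu^*+o(\nu^{-m})$. Adding a root tip makes $\lambda_\nu$ as large as we like, without changing $\beta_\nu$ or $\Lambda_\nu$. So Lemma 13 applies, and the entries of $L$ are attained in the $r$ coefficients of the program. Lemma 12 gives $r\ge\binom m2$. Therefore

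$$k\ge\binom m2-(m-1)=\binom{m-1}2. \qquad ∎$$

### 7.4 Proof of Theorem 4, part 2

Suppose every regular $V$ lies in the closure of $\mathcal V(\mathcal A_k)$. Choose $\Sigma_\nu\in\mathcal A_k$ with $\beta_\nu\to\beta^*$ and $\Lambda_\nu=\Lambda^*_\nu+o(\nu^{-m})$. By (4), it suffices to show that $r\ge\binom m2+2$.

*The first extra event.* Delete the last term of (4). It is a multiple of $zz^t$, so only $\lambda_\nu$ changes. What remains is positive semi-definite, whence

$$\lambda_\nu\ge(\beta_\nu)_m^2/(\Lambda_\nu)_{mm}\sim(\beta_m^*)^2\nu^m.$$

Thus Lemma 13 applies to the remaining vectors, which involve only the first $r-1$ coefficients. The entries of $L$ are attained in these coefficients, and Lemma 12 gives $r-1\ge\binom m2$.

*Central points.* This paragraph uses only that $\beta_\nu\to\beta^*$ and $\Lambda_\nu\to0$. Put $x_f=v_f/(e^tv_f)$ and $\bar z=z/(e^tz)$, and rescale the $w_f$ so that (4) reads $\sum_fw_fx_fx_f^t$. The points $x_f$ lie in the unit simplex, so we may assume they converge. Call $f$ *central* if $x_f\to\bar z$.

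Let $Q$ consist of the last $m-1$ rows of $L^{-1}$, so that $\ker Q=\mathbb Rz$. The first row of $L^{-1}$ is $e_1^t$, and therefore

$$\Lambda_\nu=\sum_fw_f(Qx_f)(Qx_f)^t,\qquad\beta_\nu=\sum_fw_f(x_f)_1Qx_f.$$

If $f$ is not central, then $Qx_f$ stays away from zero, and $\Lambda_\nu\to0$ forces $w_f\to0$. Hence

$$\beta^*=\lim_{\nu\to\infty}\sum_{f\text{ central}}w_f(x_f)_1Qx_f. \tag{5}$$

*The second extra event.* Assume for contradiction that $r-1=\binom m2$. Then the second part of Lemma 12 applies to the first $r-1$ coefficients.

The last index $m+r$ contributes zero to (5), so there is another central index. If $f,g<m+r$ are both central, then $x_f-x_g\to0$, and Lemma 12 gives $x_f=x_g$ for large $\nu$. Call this common point $y$. By (5), suitable multiples of $Q(y-\bar z)$ converge to $\beta^*$. In particular, $y\ne\bar z$ for large $\nu$.

Let $p,q$ be the inputs of the last step, so that $\bar z$ lies on the segment from $x_p$ to $x_q$. We have $x_p\ne x_q$ for large $\nu$. Otherwise $x_p=\bar z$ along a subsequence, so $p$ would be central and $y=\bar z$.

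The $2\times2$ minors of the matrix $(y-x_p,\;x_q-x_p)$ are rational functions of the first $r-1$ coefficients. They equal the minors of $(y-\bar z,\;x_q-x_p)$, so they tend to zero. By Lemma 12 they vanish for large $\nu$. Thus $y-\bar z$ is parallel to $x_q-x_p$.

Divide $x_q-x_p$ by an entry of largest modulus, and pass to a limit $d\neq0$. Since $e^td=0$, we have $Qd\ne0$, and so $\beta^*$ is a multiple of $Qd$. The entries of $d$ are attained. By Lemma 12 they are algebraic over the field $\mathbb Q(L)$ generated by the entries of $L$. The entries of $Q$ lie in this field. Hence $\beta_2^*/\beta_m^*$ is algebraic over $\mathbb Q(L)$. As $m\ge3$, this contradicts the choice of $\beta^*$. ∎

### 7.5 Proof of Theorem 7

Let $W$ have coordinates $\Lambda$. Suppose the matrices $V$ with coordinates $(\nu\beta^*,\Lambda)$ all lie in the closure of $\mathcal V(\mathcal A_k)$. Since $\mathcal A_k$ is a cone, there are $\Sigma_\nu\in\mathcal A_k$ with $\beta_\nu\to\beta^*$ and $\Lambda_\nu\to0$. So (5) holds. We show that $r\ge2m-2$, which gives $k\ge m-1$.

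Let $U_\nu$ be the span of the vectors $v_f$ with $f$ central. It contains $z$. We may assume that it has constant dimension $j+1$ and converges to a subspace $U$. The vectors

$$\sum_{f\text{ central}}w_f(x_f)_1\big(x_f-(x_f)_1z\big)$$

lie in $U_\nu$ and have first entry zero. By (5), they converge to $y=L\begin{pmatrix}0\\ \beta^*\end{pmatrix}$. Hence $y\in U$, and $j\ge1$.

*Shortening the program.* No unit vector is central, and a step with two central inputs is central. Define $\tilde v_f$ by the same recursion as $v_f$, but with every central input replaced by zero. By induction, $v_f-\tilde v_f$ lies in the span of the $v_g$ with $g<f$ central. So the vectors $\tilde v_f$ with $f$ central also span $U_\nu$, and $\tilde v_f=v_f$ for the first central index $f$.

Let $c_1$ and $c_2$ be the numbers of steps with one and with two central inputs. In the new recursion, a step of the first kind only rescales a vector, and a step of the second kind gives zero. Thus the non-zero $\tilde v_f$ are positive multiples of the vectors of a program of fixed shape and length $s=r-c_1-c_2$.

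Let $c$ be the number of central indices. All but the last are inputs of some step, by Lemma 11, so $c-1\le c_1+2c_2$. Also $j+1\le c-c_2$. Together these give $j\le c_1+c_2$, that is, $s\le r-j$.

*Counting.* The entries of $z$ are attained in the $s$ coefficients of the shorter program. So are the Plücker coordinates of $U$, scaled to make one of them equal to one. By Lemma 12, the field $\mathbb F$ generated by all these numbers has transcendence degree at most $r-j$.

The vector $y/y_2$ lies in $\{x\in U:x_1=0,\ x_2=1\}$, an affine space of dimension $j-1$ defined over $\mathbb F$. Adjoining its entries raises the transcendence degree to at most $r-1$.

On the other hand, $(y_2,\dots,y_m)$ is obtained from $\beta^*$ by an invertible linear map over $\mathbb Q(L)$. So the $2m-3$ numbers $z_2,\dots,z_m$ and $y_3/y_2,\dots,y_m/y_2$ are algebraically independent. Hence $2m-3\le r-1$. ∎

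### 7.6 Proof of Theorem 8

Every sum $\sum_jg_jg_j^t$ with non-zero vectors $g_j\ge0$ is the covariance matrix of an admixture graph. Indeed, for small $\eta>0$, attach nodes $Z_j$ to the root by edges of length $\eta^{-2}$. Let leaf $i$ take weight $\eta(g_j)_i$ from $Z_j$, omitting edges of weight zero, and the remaining weight from the root.

Keep $L$ as in Section 7.3. This time, choose a positive vector $z$ with $z_1=1$ and $z_2,\dots,z_m$ algebraically independent over $\mathbb Q(L)$, and put $T=\operatorname{diag}(z)$. Since $L$ has non-negative entries, the matrices

$$\Sigma^*_\nu=T^{-1}L\operatorname{diag}(\nu^{-1},\dots,\nu^{-m})L^tT^{-1}$$

come from admixture graphs.

Suppose they all lie in the closure of $\mathcal A_k$. Choose $\Sigma_\nu\in\mathcal A_k$ with $\Sigma_\nu=\Sigma_\nu^*+o(\nu^{-m})$, and write it as in (4). Lemma 13 applies with $\lambda_\nu\sim\nu^{-1}$ and $\beta_\nu=o(\nu^{-m})$, so the entries of $L$ are attained. The numbers $z_i=(v_{m+r})_i/(v_{m+r})_1$ are attained as well. By Lemma 12, $r\ge\binom m2+m-1$, and hence $k\ge\binom m2$. ∎

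## 8 Auxiliary results

**Lemma 10.** *Let $B\in\mathbb S_m$ be positive semi-definite on $e^\perp$, with null space $\mathbb R(e_p-e_q)$. Let $B^\circ$ be $B$ without row and column $q$, and let $J:\mathbb R^{m-1}\to\mathbb R^m$ insert a copy of the coordinate labelled $p$ at position $q$. Then $B^\circ$ is regular, and $\mathcal W(\Gamma)=\mathcal W(B^\circ)$ implies $\mathcal W(J\Gamma J^t)=\mathcal W(B)$.*

*Proof.* No non-zero multiple of $e_p-e_q$ has $q$th entry zero, so $B^\circ$ is regular. For $x\in e^\perp$, adding the null vector $x_q(e_p-e_q)$ to $x$ does not change $x^tBx$. Hence $x^tBx=(J^tx)^tB^\circ(J^tx)$. The entries of $J^tx$ sum to zero, so $B^\circ$ may be replaced by $\Gamma$. ∎

A *program of length $r$* is a list $v_1,\dots,v_{m+r}\in\mathbb R^m$ with $v_i=e_i$ for $i\le m$ and

$$v_f=v_{p(f)}+\gamma_fv_{q(f)},\qquad p(f),q(f)<f,\quad\gamma_f>0,$$

for $f>m$. We call $p(f),q(f)$ the *inputs* of step $f$, the maps $p,q$ the *shape*, and the $\gamma_f$ the *coefficients*. Each $v_f$ is non-negative and non-zero. For a fixed shape, its entries are integer polynomials in $\gamma_{m+1},\dots,\gamma_f$.

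**Lemma 11.** *Let $G$ have $m\ge2$ leaves and $k$ events, let $z$ be a positive vector, and put $T=\operatorname{diag}(z)$. There is a program of length $r=k+m-1$ such that $T\Sigma_GT=\sum_fw_fv_fv_f^t$ with $w_f\ge0$. Moreover, $v_{m+r}$ is a multiple of $z$, and every $f<m+r$ is an input of some step.*

*Proof.* Treat the nodes $g$ with children before parents, and represent each $Ta_g$, up to a positive factor, by a vector of the program. The leaves are represented by the unit vectors. By (1), a node with $d$ outgoing edges is obtained from the representatives of its children in $d-1$ steps. If $d=1$, it shares the representative of its child.

The total number of steps is $\#\text{edges}-(\#\text{nodes}-m)=k+m-1$. Every vector other than the representative of the root is an input of a later step. So the representative of the root comes last, and it is a multiple of $Te=z$. The formula for $T\Sigma_GT$ follows from (1). ∎

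Fix a sequence $\gamma^\nu\in\mathbb R^s$. By a *rational function* we mean a quotient of two polynomials over $\mathbb Q$ in $s$ variables, whose denominator is non-zero at $\gamma^\nu$ for large $\nu$. A real number is *attained* if it is the limit of $\varphi(\gamma^\nu)$ for some rational function $\varphi$. The next lemma is an elementary case of an inequality of Abhyankar (1956).

**Lemma 12.** *Let $\theta_1,\dots,\theta_d$ be attained and algebraically independent over $\mathbb Q$.*

1. *We have $d\le s$.*
2. *If $d=s$, then every attained number is algebraic over $\mathbb Q(\theta_1,\dots,\theta_d)$, and every rational function $\psi$ with $\psi(\gamma^\nu)\to0$ satisfies $\psi(\gamma^\nu)=0$ for large $\nu$.*

*Proof.* Let $\varphi_i(\gamma^\nu)\to\theta_i$. Any $s+1$ rational functions in $s$ variables satisfy a non-trivial polynomial relation over $\mathbb Q$, and their limits satisfy the same relation. This proves the first part, and with it the first claim of the second part.

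For the last claim, write a relation between $\varphi_1,\dots,\varphi_s,\psi$ as

$$\sum_{j\ge j_0}H_j(\varphi_1,\dots,\varphi_s)\psi^j=0,$$

where $H_{j_0}$ is a non-zero polynomial. If $\psi(\gamma^\nu)\ne0$ for infinitely many $\nu$, divide by $\psi^{j_0}$ and take the limit along these $\nu$. This gives $H_{j_0}(\theta_1,\dots,\theta_s)=0$, a contradiction. ∎

**Lemma 13.** *Let $L$ be lower triangular with unit diagonal. Let $v_f$ be finitely many vectors of polynomials over $\mathbb Q$, evaluated at $\gamma^\nu$, and let $w_f\ge0$ depend on $\nu$. Suppose that*

$$B_\nu=L^{-1}\Big(\sum_fw_fv_fv_f^t\Big)(L^{-1})^t=\begin{pmatrix}\lambda_\nu&\beta_\nu^t\\ \beta_\nu&\Lambda_\nu\end{pmatrix}$$

*satisfies*

$$\Lambda_\nu=\operatorname{diag}(\nu^{-2},\dots,\nu^{-m})+o(\nu^{-m}),\qquad\nu^2\lambda_\nu\to\infty,\qquad\nu^{m-1}\|\beta_\nu\|^2/\lambda_\nu\to0.$$

*Then, along a subsequence, all entries of $L$ are attained.*

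*Proof.* Fix $j<m$. For a set $S$ of $j$ row indices, let $B_\nu[S]$ be the corresponding principal submatrix. The block of $\Lambda_\nu$ with indices $2,\dots,j$ has an inverse of norm $O(\nu^j)$. Taking a Schur complement shows that $\det B_\nu[[j]]$ is asymptotic to the product of the first $j$ diagonal entries of $B_\nu$.

Each diagonal entry is of smaller order than the one before. By Hadamard's inequality, therefore,

$$\det B_\nu[S]\big/\det B_\nu[[j]]\to0\qquad\text{for } S\ne[j]. \tag{6}$$

For a set $F$ of $j$ indices $f$, let $\Delta_{F,S}$ be the minor with rows $S$ of the matrix with columns $L^{-1}v_f$, $f\in F$. The Cauchy–Binet formula gives

$$\det B_\nu[S]=\sum_F\Big(\prod_{f\in F}w_f\Big)\Delta_{F,S}^2.$$

Choose $F$ to give the largest term for $S=[j]$. Along a subsequence, $F$ is fixed. All terms are non-negative and their number is fixed, so (6) implies $\Delta_{F,S}/\Delta_{F,[j]}\to0$ for $S\ne[j]$.

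Thus the span of the $L^{-1}v_f$, $f\in F$, converges to the span of $e_1,\dots,e_j$. Equivalently, the span of the $v_f$, $f\in F$, converges to the span of the first $j$ columns of $L$. For $i>j$, the ratio of the Plücker coordinates of the latter with rows $[j-1]\cup\{i\}$ and $[j]$ equals $L_{ij}$. The same ratio for the $v_f$ is a rational function of $\gamma^\nu$, so $L_{ij}$ is attained. Repeat the argument for each $j<m$. ∎
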